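# The Approximability of the Residual Error in Seed Recovery on Undirected Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seed recovery asks for $k$ users whose innate opinions, spread by the Friedkin-Johnsen dynamics, best reproduce the opinions observed in a network. Das, Gollapudi, Khan and Paes Leme defined the problem through the squared residual error, but proved a guarantee only for the explained fraction $R^2$, on regular graphs. In this paper, we determine up to constant factors how well the error itself can be approximated. On undirected networks with a common conformity parameter $\alpha\le 1/2$ and degrees within a factor $\rho$ of each other, the best polynomial-time ratio is $\Theta(\rho/\alpha)$, unless P = NP. The lower bound persists when any constant multiple of $k$ seeds is allowed. The upper bound uses only $k$ seeds, and has the order of the square root of the standard thresholding bound. It follows from a theorem with no dependence on the network: when the error is measured in the energy norm of the dynamics, seed recovery has a constant-factor approximation on every weighted undirected network, for all conformities in $(0,1)$. The constant is very large.

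## 1. INTRODUCTION

An opinion that is widespread in a social network may have started with a handful of users. Das, Gollapudi, Khan and Paes Leme [6] formalized the search for these users as SeedRecovery. Let $\mathbf F$ map innate opinions to equilibrium opinions in the Friedkin-Johnsen model [13]. Given observed opinions $y$, the task is to attain

$$\mathtt{error}_k=\min_{\|z\|_0\le k}\|y-\mathbf Fz\|_2^2 .$$

For general matrices it is NP-hard to decide whether this quantity is zero [8]. For that reason, [6] turns to $R^2=1-\mathtt{error}_k/\|y\|_2^2$. It shows that Forward Regression achieves a $1-e^{-\alpha^2/4}$ fraction of the best $R^2$ on regular undirected graphs with common conformity $\alpha$. This says little when the opinions really were seeded: the best seeds may leave almost no error, while the guarantee allows most of $y$ to remain unexplained.

However, $\mathbf F$ is invertible, so the obstacle from [8] does not arise. Inverting the dynamics and keeping the $k$ largest suitably scaled entries approximates $\mathtt{error}_k$ within $O(\rho^2/\alpha^2)$, where $\rho$ is the ratio of the largest degree to the smallest. This argument uses only the condition number, and leads to the question: *How well can the error of seed recovery be approximated if we use the fact that the matrix comes from a network?*

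Our answer passes through the *energy norm*, the quadratic form that the dynamics minimizes. In this norm, taking pointwise minima of opinion vectors has a controlled cost. This lets us test and relocate each seed inside a region of its own, however ill-conditioned $\mathbf F$ is.

### Contributions of this study

- We give a deterministic polynomial-time algorithm that returns $k$ seeds whose energy error is within an absolute constant of the best possible with $k$ seeds. It applies to every weighted undirected network, all conformities in $(0,1)$, and opinions of both signs (Theorem 1). There is no approximation scheme unless P = NP (Theorem 4).
- We deduce an $O(\rho/\alpha)$-approximation to $\mathtt{error}_k$ on undirected networks with common conformity $\alpha$ (Corollary 1).
- For all rational $\alpha\in(0,1/2]$ and all $\rho\ge1$, we show that some ratio $\Omega(\rho/\alpha)$ is NP-hard on simple unweighted graphs, even with a constant multiple of $k$ seeds (Theorem 3). For $\rho=1$, the hard graphs are regular of constant degree. Without a bound on $\rho$, the ratio $n^{1-\varepsilon}$ is NP-hard (Corollary 2).

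These results concern orders of growth. Our constant in Theorem 1 is about $3\cdot10^{33}$, and we make no claim about practical performance.

## 2. RELATED WORK

The guarantee in [6] rests on the spectral analysis of greedy regression by Das and Kempe [7]. For the residual error with general matrices, Foster, Karloff and Thaler [11] prove strong hardness even when extra columns are allowed. Axiotis and Sviridenko [3] match the optimal error up to an additive term by inflating the sparsity linearly in the restricted condition number of the Hessian. Lin, Mirrokni and Woodruff [16] show that no smaller power suffices, under a form of the Small-Set Expansion Hypothesis. These lower bounds do not concern opinion dynamics, and the algorithm exceeds the budget $k$. We know of no earlier ratio for $\mathtt{error}_k$, in terms of $\rho$ and $\alpha$, that improves on the order of the thresholding bound.

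Minimizing the energy error amounts to choosing $k$ points from which to interpolate a given signal harmonically. Closely related problems arise in image compression, where they have been treated by asymptotic analysis [4] and by deletion and exchange heuristics [19]. Mahalanabis and Štefankovič [18] use supermodularity to study the average error for a Gaussian free field. Our signal is arbitrary.

Several ideas in the algorithm are borrowed. Alternating growth and pruning is familiar from CoSaMP [20], and our deletion step parallels reverse greedy for $k$-median [5]. The main case distinction is that either many seeds are cheap to delete, or most can be recentered to stand in for optimal ones. It has a metric counterpart in the work of Fichtenberger et al. [10]. Our objective is not a sum of distances, and contributions of opposite sign can cancel, so the recentering step (Lemma 5) needs a different argument. We also use Foster's resistance identity [12], the disjoint-support inequality from higher-order Cheeger bounds [15], and strongly diagonally dominant subsets as in [14]. Our reduction starts from the set systems of Lund and Yannakakis [17], as does that of [11].

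## 3. OPINION MODEL

Let $G=(V,E)$ be an undirected graph on $n$ nodes, with nonnegative weighted adjacency matrix $\mathbf A$ and degrees $d_i>0$. Node $i$ has a conformity parameter $\alpha_i\in(0,1)$. All inputs are rational, and $1\le k\le n$. The equilibrium $w=\mathbf Fz$ is defined by

$$w_i=\alpha_iz_i+\frac{1-\alpha_i}{d_i}\sum_j\mathbf A_{ij}w_j. \tag{1}$$

We call $w$ *neutral* at $i$ if (1) holds there with $z_i=0$.

Put $\tau_i=d_i\alpha_i/(1-\alpha_i)$ and $\mathbf K=\mathtt{dg}(d+\tau)-\mathbf A$, where $\mathtt{dg}$ forms a diagonal matrix. Then (1) reads $\mathbf Kw=\mathtt{dg}(\tau)z$. We write $\langle u,v\rangle=u^T\mathbf Kv$, so that the energy norm is given by

$$\|u\|^2=\sum_{\{i,j\}\in E}\mathbf A_{ij}(u_i-u_j)^2+\sum_i\tau_iu_i^2 .$$

We regard the second sum as coming from edges to a ground node $0$, at which all vectors vanish. Orthogonality always refers to $\langle\cdot,\cdot\rangle$. The Euclidean norm is written $\|\cdot\|_2$.

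Let $W_S=\{w:(\mathbf Kw)_i=0\text{ for }i\notin S\}$ be the space of equilibria that the seeds $S$ can produce. Its orthogonal complement consists of the vectors that vanish on $S$. Let $y^S$ be the projection of $y$ onto $W_S$. The *energy error* of $S$ is

$$\mathcal E(S)=\|y-y^S\|^2=\max\{\langle y,\phi\rangle^2:\ \|\phi\|\le1,\ \phi\text{ vanishes on }S\}. \tag{2}$$

It does not increase when seeds are added. Put $\mathcal E^*=\min_{|S|=k}\mathcal E(S)$. For $B\subseteq V$, let $\Pi_B$ be the orthogonal projection onto the vectors supported in $B$. Thus $\Pi_By^S=0$ whenever $B\cap S=\emptyset$.

Let $\kappa=\lambda_{\max}(\mathbf K)/\lambda_{\min}(\mathbf K)$. The eigenvalues lie between $\min_i\tau_i$ and $\max_i(\tau_i+2d_i)$. Hence, for a common conformity $\alpha$,

$$\kappa\le 2\rho/\alpha. \tag{3}$$

Keeping the $k$ entries of $\mathbf Ky$ of largest magnitude minimizes $\|\mathbf K(y-w)\|_2$ over equilibria $w$ with $k$ seeds. It therefore approximates $\mathtt{error}_k$ within $\kappa^2$. This order is tight for thresholding. On two disjoint edges with $\mathbf Ky=(2,-2,1,0)$ and $k=1$, it leaves error $\Omega(\alpha^{-2})$ as $\alpha\to0$, while seeding the third node leaves $O(1)$.

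## 4. SEED RECOVERY IN THE ENERGY NORM

We first assign a region of the network to each seed. We then state the algorithm and analyze its four operations.

### 4.1 Territories

Fix a seed set $S$. For $s\in S$, let $h_s\in W_S$ equal $1$ at $s$ and $0$ on the rest of $S$. Equivalently, $h_s(v)$ is the probability that the weighted random walk from $v$ first meets $S\cup\{0\}$ at $s$. So $h_s\ge0$ and $\sum_sh_s\le1$.

The Gram matrix $\Gamma_{st}=\langle h_s,h_t\rangle=(\mathbf Kh_t)_s$ has nonpositive off-diagonal entries, because $h_t\ge 0$ vanishes at $s\ne t$. It has nonnegative row sums, because $\sum_th_t$ attains its maximum value $1$ at every seed.

For $T\subseteq S$, the vectors $h_s$ with $s\in T$ span the orthogonal complement of $W_{S\setminus T}$ in $W_S$. With $g_s=\langle y,h_s\rangle$, this gives

$$\mathcal E(S\setminus T)-\mathcal E(S)=g_T^T\,\Gamma_{TT}^{-1}\,g_T. \tag{4}$$

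In particular, deleting $s$ alone causes the *loss* $\ell(s)=g_s^2/\Gamma_{ss}$.

The *territory* of $s$ is $B_s=\{v:h_s(v)>1/2\}$. Territories are disjoint, and $B_s\cap S=\{s\}$.

**LEMMA 1.** *(a) For every vector $u$, $\sum_{s\in S}\|\Pi_{B_s}u\|^2\le2\|u\|^2$. (b) For every $s\in S$, $\ell(s)\le2\|\Pi_{B_s}y^S\|^2$.*

PROOF. (a) Put $\phi_s=\Pi_{B_s}u$ and $\sigma=\sum_s\|\phi_s\|^2$. An edge meets at most two territories, so $\|\sum_s\phi_s\|^2\le2\sigma$. Hence $\sigma=\langle u,\sum_s\phi_s\rangle\le\|u\|\sqrt{2\sigma}$.

(b) The vector $\phi=\max(2h_s-1,0)$ is supported in $B_s$ and agrees with $h_s$ on $S$. So $\phi-h_s$ is orthogonal to $W_S$. Across each edge, $\phi$ changes in the same direction as $h_s$ and by at most twice as much. Therefore $\|\phi\|^2\le2\langle\phi,h_s\rangle=2\Gamma_{ss}$. It follows that

$$g_s^2=\langle y^S,h_s\rangle^2=\langle y^S,\phi\rangle^2\le2\Gamma_{ss}\|\Pi_{B_s}y^S\|^2.\qquad\square$$

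For a comparison set $O\subseteq V$, define the *weak* seeds of $S$ by

$$Z(S,O)=\{s\in S:\ \|\Pi_{B_s}y^O\|^2\le8\|\Pi_{B_s}(y-y^O)\|^2\}.$$

In the territory of a weak seed, the part of $y$ explained by $O$ does not stand out from the residual.

### 4.2 Algorithm

Start with $S=V$. While $j=|S|-k$ is positive, perform the following round, keeping this value of $j$ throughout the round.

1. **Trim.** If $|S|\ge8j$, use Lemma 4 below to select $j$ seeds $T$, and record $S\setminus T$ as a candidate. Leave $S$ unchanged.
2. **Recenter.** For each $s\in S$, choose $s'\in B_s$ minimizing $\|\Pi_{B_s\setminus\{s'\}}y\|$. Let $S'$ be the set of these nodes. Replace $S$ by $S'\cup Z(S,S)$.
3. **Grow.** Repeat $1120j$ times: add the set of at most two nodes that lowers $\mathcal E$ the most.
4. **Prune.** Delete a seed of smallest current loss until $k+\lfloor j/2\rfloor$ seeds remain.

Record the final set as a candidate too, and return the candidate of smallest energy error.

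There are $O(\log n)$ rounds. Every comparison is decided by solving rational linear systems formed from the input and a set of nodes. The running time is therefore polynomial.

**Analysis.** We begin with growth and pruning. Growth reduces the excess error exponentially, while pruning increases the error only polynomially.

**LEMMA 2.** *Let $S,U\subseteq V$ and $m\ge\max(1,|U|)$. Adding some set of at most two nodes to $S$ lowers $\mathcal E$ by at least $(\mathcal E(S)-\mathcal E(S\cup U))/m$.*

PROOF. We may assume that $U$ is nonempty and disjoint from $S$. Let $Q$ consist of the vectors in $W_{S\cup U}$ that vanish on $S$. Each $w\in Q$ equals $\sum_{i\in U}w_ih_i$, where $h_i$ is defined for the seed set $S\cup U$. The Gram matrix of these $h_i$ has nonpositive off-diagonal entries and nonnegative row sums. So there are $\gamma_{ij}\ge0$ with

$$\|w\|^2=\sum_{\{i,j\}\subseteq U\cup\{0\}}\gamma_{ij}(w_i-w_j)^2\qquad(w\in Q). \tag{5}$$

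Let $\psi_{ij}=\Pi_{V\setminus S}\mathbf K^{-1}(e_i-e_j)$, where $e_i$ is the coordinate vector and $e_0=0$. This projection subtracts an element of $W_S$. Thus $\psi_{ij}$ lies in $Q$ and is produced by the seeds $S\cup(\{i,j\}\setminus\{0\})$. Moreover, $\langle\psi_{ij},w\rangle=w_i-w_j$ for $w\in Q$.

Sum (5) over an orthonormal basis of $Q$, and separately apply it to the projection of $y$ onto $Q$. We obtain

$$\sum\gamma_{ij}\|\psi_{ij}\|^2=|U|,\qquad\sum\gamma_{ij}\langle y,\psi_{ij}\rangle^2=\mathcal E(S)-\mathcal E(S\cup U).$$

For some pair, $\langle y,\psi_{ij}\rangle^2/\|\psi_{ij}\|^2$ is at least the second sum divided by the first. Adding that pair gains at least this much, because $\psi_{ij}\perp W_S$. □

**LEMMA 3.** *For $a\ge b\ge0$, pruning from $k+a$ seeds to $k+b$ seeds multiplies $\mathcal E(S)+\mathcal E^*$ by at most $\big(\frac{a+1}{b+1}\big)^8$.*

PROOF. Let $O$ be an optimal set of $k$ seeds, and suppose $|S|=k+t$ with $t\ge1$. At least $t$ territories miss $O$, and each of them has $\Pi_{B_s}y^O=0$. By Lemma 1, the losses of their seeds sum to at most

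$$2\sum_s\|\Pi_{B_s}(y^S-y^O)\|^2\le4\|y^S-y^O\|^2\le8(\mathcal E(S)+\mathcal E^*).$$

One deletion therefore multiplies $\mathcal E(S)+\mathcal E^*$ by at most $1+8/t\le(1+1/t)^8$. The product over $t=b+1,\dots,a$ telescopes. □

Pruning all the way to $k$ seeds by this lemma would lose an unbounded factor. Trimming avoids that loss when many seeds are cheap.

**LEMMA 4.** *Suppose $|S|\ge8j$, and let $L$ be the sum of the $8j$ smallest losses. In polynomial time we can find $T\subseteq S$ with $|T|=j$ and $\mathcal E(S\setminus T)\le\mathcal E(S)+2L$.*

PROOF. Among these $8j$ seeds, give each ordered pair $s\ne t$ the weight $|\Gamma_{st}|/\Gamma_{ss}$. Each seed has outgoing weight at most $1$.

Color the seeds one at a time with four colors. Each time, choose the color that minimizes the weight, in both directions, to earlier seeds of that color. The total monochromatic weight is then at most $2j$. So at least $4j$ seeds have monochromatic outgoing weight at most $1/2$, and some $j$ of them share a color. Let these form $T$.

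The matrix $\Gamma_{TT}-\frac12\mathtt{dg}((\Gamma_{ss})_{s\in T})$ is diagonally dominant with positive diagonal, hence positive semidefinite. By (4), deleting $T$ costs at most $2\sum_{s\in T}\ell(s)\le2L$. □

The next lemma is the main step. After recentering, a small error can be reached by adding a number of seeds governed by the weak seeds alone. The resulting error does not depend on how poor $S$ was.

**LEMMA 5.** *Let $S'$ be obtained from $S$ as in step 2. Let $O\subseteq V$ be arbitrary, and put $Z=Z(S,O)$. Then:*

*(a) $\sum_{s\in Z}\ell(s)\le68(\mathcal E(S)+\mathcal E(O))$.*

*(b) There is $U\subseteq O$ with $|U|\le2(|O|-|S|+|Z|)$ and $\mathcal E(S'\cup U)\le25\,\mathcal E(O)$. If $O=S$, we may take $U=Z$.*

PROOF. Write $e=y-y^O$, $\epsilon_s=\|\Pi_{B_s}e\|$ and $m_s=\|\Pi_{B_s}y^O\|$.

(a) For $s\in Z$ we have $m_s+\epsilon_s\le4\epsilon_s$, so

$$\|\Pi_{B_s}y^S\|\le4\epsilon_s+\|\Pi_{B_s}(y-y^S)\|.$$

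Lemma 1(b) and Cauchy-Schwarz give $\ell(s)\le34(\epsilon_s^2+\|\Pi_{B_s}(y-y^S)\|^2)$. Now sum and apply Lemma 1(a).

(b) If $s\notin Z$, then $m_s>0$, so $B_s$ meets $O$. Call $s$ and $o$ *matched* if $s\notin Z$ and $B_s\cap O=\{o\}$. Let $U$ be the set of unmatched nodes of $O$. If $O=S$, then $U=Z$.

Suppose that $a$ seeds are matched, and that $b$ further seeds lie outside $Z$. Then $a+b=|S|-|Z|$ and $a+2b\le|O|$. Hence $|U|=|O|-a\le2(|O|-a-b)$, as claimed.

Fix a matched pair $s,o$. Write $B=B_s$ and $x_o=(\mathbf Ky^O)_o$. Then

$$\langle y^O,\psi\rangle=x_o\psi(o)\quad\text{for all $\psi$ supported in }B. \tag{6}$$

The choice of $s'$ gives

$$\|\Pi_{B\setminus\{s'\}}y\|\le\|\Pi_{B\setminus\{o\}}y\|=\|\Pi_{B\setminus\{o\}}e\|\le\epsilon_s,$$

and therefore

$$\|\Pi_{B\setminus\{s'\}}y^O\|\le2\epsilon_s. \tag{7}$$

Let $D_s(\phi)$ be the part of $\|\phi\|^2$ contributed by edges with both ends in $B$. We claim that every $\phi$ with $\phi(s')=0$, whatever its support, satisfies

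$$x_o^2\,\phi(o)^2\le8\epsilon_s^2\,D_s(\phi). \tag{8}$$

This is trivial if $\phi(o)=0$, so scale to $\phi(o)=1$. Let $u=\Pi_By^O$. By (6), $x_ou(o)=m_s^2>0$. Taking absolute values does not increase energy. So the cutoff $\chi=|u|/|u(o)|$ is supported in $B$ and satisfies $\chi(o)=1$ and $\|\chi\|\le|x_o|/m_s$.

Put $\psi=\min(|\phi|,\chi)$. It is supported in $B\setminus\{s'\}$, and $\psi(o)=1$. Across an edge inside $B$, it changes by at most the larger of the changes of $\phi$ and $\chi$. Every other edge has an end where $\psi=\chi=0$, so across it $\psi$ changes by no more than $\chi$ does. Thus $\|\psi\|^2\le\|\chi\|^2+D_s(\phi)$. Using (6), (7) and $m_s^2>8\epsilon_s^2$, we get

$$x_o^2\le4\epsilon_s^2\|\psi\|^2\le\frac{4\epsilon_s^2}{m_s^2}x_o^2+4\epsilon_s^2D_s(\phi)\le\frac{x_o^2}2+4\epsilon_s^2D_s(\phi).$$

This proves (8).

Finally, let $\phi$ vanish on $S'\cup U$, with $\|\phi\|\le1$. Then

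$$\langle y,\phi\rangle=\langle e,\phi\rangle+\sum_{o\text{ matched}}x_o\phi(o).$$

We have $\sum_sD_s(\phi)\le1$ by disjointness, and $\sum_s\epsilon_s^2\le2\|e\|^2$ by Lemma 1(a). By (8) and Cauchy-Schwarz, the sum over matched nodes has absolute value at most $4\|e\|$. So $|\langle y,\phi\rangle|\le5\|e\|$, and (2) completes the proof. □

Combining Lemmas 2 to 5 gives the guarantee.

**THEOREM 1.** *There is an absolute constant $C$ such that, on every weighted undirected network with conformities in $(0,1)$, and for all $y$ and $k$, the algorithm returns $k$ seeds with energy error at most $C\mathcal E^*$.*

PROOF. Let $O$ be an optimal set of $k$ seeds, and let $M=10^{31}$. The inequality $\mathcal E(S)\le M\mathcal E^*$ holds initially, since $\mathcal E(V)=0$. Consider a round at whose start it holds.

*Case 1: $Z(S,O)$ or $Z(S,S)$ has at least $8j$ elements.* By Lemma 5(a), the $8j$ smallest losses sum to at most $136M\mathcal E^*$. By Lemma 4, step 1 records a candidate with error at most $273M\mathcal E^*$.

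*Case 2: both sets have fewer than $8j$ elements.* The set $S_1$ produced by step 2 has between $k+j$ and $k+9j$ seeds. Apply Lemma 5(b) with comparison set $S$, and again with $O$. This gives

$$\mathcal E(S_1)\le25M\mathcal E^*,\qquad\mathcal E(S_1\cup U)\le25\mathcal E^*\quad\text{for some $U$ with }|U|\le14j.$$

By Lemma 2, each growth step multiplies $\max(\mathcal E-25\mathcal E^*,0)$ by at most $1-1/(14j)$. After step 3, the error is therefore at most $(25+25Me^{-80})\mathcal E^*\le26\mathcal E^*$, and there are at most $k+2249j$ seeds.

Since $\lfloor j/2\rfloor+1\ge(j+1)/2$, Lemma 3 bounds the error after step 4 by $27\cdot4498^8\,\mathcal E^*\le M\mathcal E^*$. So the inequality holds again at the end of the round.

Either Case 1 occurs at some point, or the final set has error at most $M\mathcal E^*$. We can take $C=273M$. □

**COROLLARY 1.** *The least-squares fit on the returned seeds has squared error at most $C\kappa\cdot\mathtt{error}_k$. For a common conformity $\alpha$ and degree ratio $\rho$, this is at most $(2C\rho/\alpha)\cdot\mathtt{error}_k$.*

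PROOF. We have $\|y-y^S\|_2^2\le\mathcal E(S)/\lambda_{\min}(\mathbf K)$ and $\mathcal E^*\le\lambda_{\max}(\mathbf K)\,\mathtt{error}_k$. Apply Theorem 1 and (3). □

## 5. HARDNESS OF SEED RECOVERY

Corollary 1 loses a factor of order $\rho/\alpha$ in passing between two norms. We now show that every efficient algorithm must lose it, unless P = NP. In our networks, a seed disturbs its own surroundings by a constant amount, but sustains the opinions of about $\rho/\alpha$ other users. The observation $y$ shows the sustained opinions and omits the disturbances.

### 5.1 A Regular Covering Problem

We use the following standard form of the hardness of Label Cover.

**THEOREM 2 ([2, 21, 9]).** *For every $\delta>0$ there are an integer $D$ and alphabets $\Sigma_L,\Sigma_R$, each of size at least two, for which the following is NP-hard. Given a $D$-regular bipartite graph with a map $\pi_e:\Sigma_L\to\Sigma_R$ on each edge, distinguish whether some labeling satisfies every edge, or every labeling satisfies at most a $\delta$ fraction. An edge is satisfied if $\pi_e$ maps its left label to its right label.*

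The instances in [9] have constant left and right degrees $D_L$ and $D_R$. Cloning each left vertex $D_L$ times and each right vertex $D_R$ times makes them regular and preserves their value.

**LEMMA 6.** *For every integer $\mu\ge1$ there are $d\ge3$ and $\gamma>0$ for which the following is NP-hard. Given a $d$-regular bipartite multigraph between a family of sets and a collection $X$ of $dk$ elements, distinguish:*

- *Yes: there are $k$ sets such that every element has exactly one edge to them.*
- *No: any $\mu k$ or fewer sets leave at least $\gamma|X|$ elements uncovered.*

PROOF. Apply Theorem 2 with $\delta=1/(16\mu^2)$, and let $k$ be the number of vertices. Following [17], the elements are the pairs $(e,\omega)$ with $\omega\in\{0,1\}^{\Sigma_R}$. A left vertex $u$ and label $a$ give the set $\{(e,\omega):u\in e,\ \omega_{\pi_e(a)}=1\}$. A right vertex $v$ and label $b$ give the set $\{(e,\omega):v\in e,\ \omega_b=0\}$. A satisfying labeling yields an exact cover by $k$ sets.

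Conversely, at most $\mu k$ sets give each vertex $v$ a list $L_v$ of labels. At least half of the edges $uv$ have $|L_u|+|L_v|\le4\mu$. If all elements of such an edge are covered, then taking $\omega$ to be the indicator of $L_v$ shows that $\pi_e(L_u)$ meets $L_v$. Random labels from the lists then satisfy the edge with probability at least $1/(4\mu^2)$. In the No case, at least a quarter of the edges must therefore have an uncovered element. Take $\gamma=2^{-|\Sigma_R|-2}$.

It remains to equalize degrees. All sets have size $\Delta=D2^{|\Sigma_R|-1}$. Each element $x$ lies in $f_x$ sets, where $1\le f_x\le f:=|\Sigma_L|+|\Sigma_R|$. Replace each set by $\Delta$ copies. For each $x$, add $f-f_x$ dummy sets, each joined to $x$ by $\Delta$ parallel edges. Finally, replace each element by $f$ twins. All degrees now equal $d=\Delta f$. The neighborhood of a dummy set is contained in that of an original set, so both cases are preserved. □

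### 5.2 The Networks

Fix a rational $\alpha\in(0,1/2]$ and $\rho\ge1$, and put $\beta=1-\alpha$. Each set becomes one *source* node, and each element becomes a *block* of $N$ nodes. They are connected in one of two ways.

**Tree network, for $\rho<2d$.** Let $r=d-1$. Let $H\ge1$ be the least integer with $r^H\ge1/\alpha$, and put $N=r^H$. For each edge $(i,x)$ of the multigraph, take a complete $r$-ary tree of depth $H$ whose inner nodes are new and whose leaves are the block of $x$. Join its root to source $i$. The result is simple and $d$-regular. We place the source at level $0$, the inner nodes at levels $1,\dots,H$, and the block at level $H+1$.

**Hub network, for $\rho\ge2d$.** First split each set that has parallel edges into $d$ sets with one edge each. This preserves both cases of Lemma 6. Put $g=\lceil d/\alpha\rceil-1$ and $N=2(g+1)\lfloor\rho/(2d)\rfloor$. Each block is a disjoint union of cliques on $g+1$ nodes. All its nodes are joined to the $d$ sources adjacent to its element. The graph is simple, and its degrees lie among $d+g\le N\le dN$. Its degree ratio is at most $dN/(g+1)\le\rho$.

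In both networks,

$$N\ge\frac{\rho}{2d\alpha}. \tag{9}$$

A *cell* is a source, a block, or one inner level of one tree. The number of neighbors that a node has in a cell depends only on that cell and on the node's own cell. By double counting, if $w$ is neutral throughout a cell, then so is the vector obtained by averaging $w$ within every cell.

For a vector that is constant on cells, write $p_i$ for its value at source $i$ and $q_x$ for its value on block $x$. Averages below are taken over the edges of the multigraph at $x$ or at $i$.

**LEMMA 7.** *There are numbers $\eta\in[\frac1{1280d},\frac12]$ and $\eta'\in[0,1]$ with the following property. Let $w$ be constant on cells, and neutral at the inner nodes of any trees incident with the block or source in question. Then $w$ is neutral on block $x$ if and only if $q_x=\eta\operatorname{avg}_{i\sim x}p_i$. It is neutral at source $i$ if and only if $p_i=\eta'\operatorname{avg}_{x\sim i}q_x$.*

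PROOF. In the hub network, (1) gives $\eta'=\beta$ and $\eta=\beta d/(d+\alpha g)$. Since $d-\alpha\le\alpha g\le d$, we have $1/4\le\eta\le1/2$.

In the tree network, the values on the levels of a neutral tree obey

$$dv_t=\beta(v_{t-1}+rv_{t+1})\qquad(1\le t\le H).$$

Hence $v_t=a_tp_i+b_tq_x$, where $a_t$ and $b_t$ are the probabilities that the following walk, started at level $t$, ends at level $0$ and at level $H+1$, respectively. Before each step, the walk is killed with probability $\alpha$. Otherwise its level decreases with probability $1/d$ and increases with probability $r/d$.

Let $\zeta=1-a_H-b_H$ be the probability of being killed when starting at level $H$. The drift is at least $1/3$, so the walk without killing needs at most three steps in expectation to gain one level. Thus $0\le\zeta\le3\alpha$. Substituting into (1) gives

$$\eta'=\frac{\beta b_1}{1-\beta a_1}\in[0,1],\qquad\eta=\frac{\beta a_H}{1-\beta b_H}=\frac{\beta a_H}{\beta a_H+\alpha+\beta\zeta}. \tag{10}$$

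To estimate $a_t$, let $\lambda_-<\lambda_+$ be the roots of $\lambda^2-(d/\beta)\lambda+r$. This polynomial is positive at $0$ and negative at $1$ and at $r$. It is nonnegative at $r\theta$ for $\theta=\beta^{-3}$, because the weighted AM-GM inequality gives $(r\theta+\theta^{-1})/(r+1)\ge\theta^{1/3}=1/\beta$. So $0<\lambda_-<1$ and $r<\lambda_+\le r\beta^{-3}$. Solving the recurrence,

$$a_t=\frac{\lambda_+^{H+1-t}-\lambda_-^{H+1-t}}{\lambda_+^{H+1}-\lambda_-^{H+1}}\le r^{-t},\qquad a_H\ge\tfrac12\lambda_+^{-H}\ge\tfrac12r^{-H}\beta^{3H}. \tag{11}$$

We have $H\le r^{H-1}<1/\alpha$ and $\beta^{1/\alpha}\ge1/4$. Therefore $\alpha/(128d)\le a_H\le\alpha$, and (10) gives the stated range for $\eta$. □

**The observed opinions.** Let $y$ equal $1$ on the blocks, $\eta'$ at the sources, and $a_t\eta'+b_t$ on inner level $t$ of every tree. These values are rational and computable in polynomial time.

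**LEMMA 8.** *In the Yes case, $\mathtt{error}_k\le3kd^2/\eta^2$.*

PROOF. Let $O$ be the exact cover. Let $u_i$ equal $1$ at source $i$, $a_t$ on inner level $t$ of its trees, and $0$ elsewhere. These vectors have disjoint supports. By (11),

$$\|u_i\|_2^2\le1+d\sum_{t\ge1}r^{t-1}r^{-2t}\le3.$$

Choose $\xi\in(0,d/\eta]$ with $\eta(\eta'+\xi/d)=1$, and put $w=y+\xi\sum_{i\in O}u_i$.

The vector $w$ is neutral at every inner node. By Lemma 7, it is neutral at the sources outside $O$. It is also neutral on every block, because exactly one of the $d$ edges at each element leads to $O$. Hence $w\in W_O$, and $\|y-w\|_2^2\le3k\xi^2$. □

**LEMMA 9.** *In the No case, every $w\in W_S$ with $|S|\le\mu k$ has $\|y-w\|_2^2\ge\gamma Ndk/9$.*

PROOF. Charge each seed to one set. A seed at source $i$, or at an inner node of one of its trees, is charged to $i$. A seed in block $x$ is charged to any set adjacent to $x$. At least $\gamma dk$ elements are adjacent to no charged set.

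Let $p$ and $q$ be the source values and block averages of $w$. If $x$ is such an uncovered element, there is no seed in its block, at an adjacent source, or at an inner node of any tree of an adjacent source. Applying Lemma 7 to the cell averages gives

$$q_x=\eta\eta'(\mathbf Pq)_x,$$

where $\mathbf P$ is the transition matrix of the two-step walk from an element to a set and back to an element. All elements have degree $d$, so $\mathbf P$ is symmetric and stochastic.

Since $0\le\eta\eta'\le1/2$, the matrix $\mathbf I-\eta\eta'\mathbf P$ has operator norm at most $3/2$. It maps $\mathbf 1-q$ to a vector whose entry at every uncovered element is $1-\eta\eta'\ge1/2$. Thus $\|\mathbf 1-q\|_2^2\ge\gamma dk/9$. By convexity, the blocks contribute at least $N\|\mathbf 1-q\|_2^2$ to $\|y-w\|_2^2$. □

These two bounds give the counterpart of Corollary 1.

**THEOREM 3.** *For every integer $\mu\ge1$ there is $c>0$ such that the following holds for all rational $\alpha\in(0,1/2]$ and all $\rho\ge1$. Unless P = NP, no polynomial-time algorithm finds at most $\mu k$ seeds with squared error at most $(c\rho/\alpha)\cdot\mathtt{error}_k$ on all simple undirected graphs with common conformity $\alpha$ and degree ratio at most $\rho$. For $\rho=1$, this holds on regular graphs whose degree depends only on $\mu$.*

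PROOF. The bound in Lemma 9 is $\gamma\eta^2N/(27d)$ times the bound in Lemma 8. By (9) and Lemma 7, this factor exceeds $c\rho/\alpha$ for some $c>0$ depending only on $\mu$. The algorithm's error would therefore be below $\gamma Ndk/9$ exactly in the Yes case. □

**COROLLARY 2.** *Fix a rational $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1)$. On simple undirected graphs with common conformity $\alpha$, $\mathtt{error}_k$ can be approximated within $O(n)$ in polynomial time, but not within $n^{1-\varepsilon}$ unless P = NP.*

PROOF. The upper bound is Corollary 1 with $\rho\le n$. For the lower bound, take the hub network with $\rho=2d\lceil k^{2/\varepsilon}\rceil$, which has polynomial size. It has $n=O(Nk)=O(N^{1+\varepsilon/2})$ nodes, and the gap is $\Omega(N)$. □

Finally, the constant in Theorem 1 cannot be brought arbitrarily close to $1$.

**THEOREM 4.** *Unless P = NP, minimizing the energy error has no polynomial-time approximation scheme, even on cubic graphs with $\alpha=1/2$.*

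PROOF. Here $\mathbf K=6\mathbf I-\mathbf A$. Take $y=\mathbf 1/3$, so that $\mathbf Ky=\mathbf 1$. Suppose that $T=V\setminus S$ spans $m$ edges. By (2) and the Neumann series,

$$\mathcal E(S)=\mathbf 1^T\mathbf K_{TT}^{-1}\mathbf 1\ge|T|/6+m/18,$$

with equality if $m=0$. Let $k\ge n/2$ be the size of a minimum vertex cover. A $(1+\varepsilon)$-approximation leaves at most $3\varepsilon n$ edges uncovered, and so yields a vertex cover of size at most $(1+6\varepsilon)k$. Trying every $k$ would give an approximation scheme for vertex cover on cubic graphs, which is APX-complete [1]. □

## 6. CONCLUSIONS

On undirected networks with common conformity $\alpha\le1/2$ and degree ratio at most $\rho$, the best polynomial-time ratio for the error of SeedRecovery is $\Theta(\rho/\alpha)$, assuming P ≠ NP. Its growth with $\rho$ and $1/\alpha$ comes entirely from measuring the error in the Euclidean norm. In the energy norm, a constant ratio is possible on every undirected network, with no additional seeds.

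We leave open the best constant in the energy norm, the dependence of $c$ on $\mu$ in Theorem 3, and the right ratio for directed networks, where the energy norm is not available.
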